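\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=red,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\SAT}{\mathsf{3SAT}}
\newcommand{\CNF}{\mathsf{3CNF}}
\newcommand{\ETH}{\mathsf{ETH}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{Averaging the Inputs: Hardness of Approximate\\ Network Inversion without the PCP Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

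\begin{abstract}
To support a defense against model inversion attacks, Li, Huang, Peng, Song and Li proved that two-layer ReLU networks with a constant Lipschitz bound are hard to invert within some small constant error. Their proof depends on the PCP theorem. We give a one-page proof that uses only the $\NP$-completeness of $\SAT$. The idea is to represent each Boolean variable by the average of a block of inputs. The proof applies to $1$-Lipschitz networks and to every normalized error $\epsilon<1$, whether the error is measured at the input or at the output. At the input, this range of $\epsilon$ is optimal.
\end{abstract}

\section{Introduction}

When a neural network is split between a device and a server, the server sees a hidden representation of the user's data and may try to recover the data from it. Exact recovery is $\NP$-hard \cite{ljdd19,sl22}, but an attacker is often content with an approximation.

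In their paper on $\mathsf{MixCon}$, Li, Huang, Peng, Song and Li \cite{lhpsl20} showed that approximation is hard too. Their main theorem \cite[Theorem B.10]{lhpsl20} gives a constant $B>1$ with the following property. If $\RP\neq\NP$, then $O(B)$-Lipschitz two-layer networks cannot be inverted in polynomial time, either with normalized output error $1/(60B)$ or with normalized input error $\Omega(1/B^2)$. The proof starts from Trevisan's inapproximability theorem for bounded-occurrence $\SAT$ \cite{t01}, and so depends on the PCP theorem and on H{\aa}stad's $7/8$ bound \cite{h01}. It then adds $100B^2$ penalty outputs per variable and estimates the loss caused by rounding a fractional input.

This raises two questions. Does the theorem need the PCP machinery? And how large can the error be? We show that it does not, and that any constant below $1$ is allowed.

This paper makes the following contributions:
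\begin{itemize}
\item We prove the main theorem of \cite{lhpsl20} directly from $\SAT$. The proof uses no gap problem, no bound on occurrences and no estimate of rounding loss.
\item The same proof gives Lipschitz constant $1$ and every error $\epsilon<1$. For deterministic algorithms it assumes only $\PP\neq\NP$.
\item By changing one parameter, we obtain their corollary under the Exponential Time Hypothesis ($\ETH$), with a linear exponent in place of an almost linear one.
\end{itemize}

Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:idea} explains the idea, and Section~\ref{sec:discussion} compares the two reductions. Earlier work and complete proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\paragraph{Threat model.}
The attacker knows the network $h$ and a representation $z$ produced by some valid input. An inversion algorithm is thus required to succeed only on instances that have a solution.

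\paragraph{Problem formulation.}
Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. A two-layer network is a map
\[
h(x)=W_2\,\sigma(W_1x+b),\qquad W_1\in\R^{m_1\times d},\quad b\in\R^{m_1},\quad W_2\in\R^{m_2\times m_1}.
\]
Given rational $W_1,b,W_2$ and $z$, the inversion problem is to solve
\begin{equation}\label{eq:inv}
h(x)=z,\qquad x\in[-1,1]^d .
\end{equation}
We write $N=d+m_1+m_2$ for the number of neurons and $\|W\|$ for the spectral norm. In the Euclidean norm, $h$ has Lipschitz constant at most $\|W_2\|\,\|W_1\|$. As in \cite{lhpsl20}, input errors are normalized by $\sqrt d$ and output errors by $\sqrt{m_2}$.

\section{Block Averaging for Hardness of Inversion}\label{sec:idea}

We start from a network with one output, which sums a penalty over the clauses of a formula. One violated clause already costs $1$, so the output has a constant gap. Two things are missing. The Lipschitz constant is large, and an approximate input may be wrong about many variables. We fix both by replacing each variable with the average of a block of inputs.

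\paragraph{Long blocks give a small Lipschitz constant.}
The average of $K$ inputs still ranges over all of $[-1,1]$, but it is $1/\sqrt K$-Lipschitz. Averaging therefore lowers the Lipschitz constant and leaves the gap unchanged.

\paragraph{One dominant block reveals one variable.}
If one block contains most of the coordinates, then an approximate input has the correct sign for the average of that block. We fix the corresponding variable and repeat. This use of padding and self-reduction comes from the work of Sheldon and Young \cite{sy13} on approximating $\NP$ witnesses.

\begin{theorem}[Informal]\label{thm:informal}
If $\PP\neq\NP$, then $1$-Lipschitz two-layer networks cannot be inverted in polynomial time within any constant error $\epsilon<1$.
\end{theorem}

With short blocks the network has linearly many neurons, which gives an exponential bound.

\begin{corollary}[Informal]\label{cor:informal}
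Under $\ETH$, two-layer networks with $N$ neurons cannot be inverted in time $2^{o(N)}$ within any constant error $\epsilon<1$.
\end{corollary}

\section{Discussion and Conclusion}\label{sec:discussion}

The hardness theorem of \cite{lhpsl20} and its $\ETH$ corollary both have proofs without PCPs. For input error our threshold is sharp, since the origin is within distance $\sqrt d$ of every point of the cube.

The two reductions produce different instances. Ours calls the inversion algorithm once per variable, on networks with one output and many inputs. That of \cite{lhpsl20} makes one call, on a Lipschitz network whose layers all have width $\Theta(d)$. In particular, their $\ETH$ bound for output error also holds for Lipschitz networks. These extra features are not part of their statements, and we do not obtain them without PCPs. Appendix~\ref{sec:balanced} shows that, given a gap version of $\SAT$, our clause gadget recovers them in a few lines. All of these results concern the worst case, and none guarantees privacy for a particular trained network.

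\newpage
\appendix

\paragraph{Roadmap of Appendix}
Section~\ref{sec:related} reviews earlier work and says what we take from it. Section~\ref{sec:theory} contains the formal statements and their proofs.

\section{Related Work}\label{sec:related}

\subsection{Hardness and Neural Networks}

Lei, Jalal, Dhillon and Dimakis \cite{ljdd19} proved that exact inversion is $\NP$-hard for two layers with binary inputs and for four layers with real inputs. S\"alzer and Lange \cite[Theorem 4.1]{sl22} proved exact hardness on the cube with one hidden layer and one output. They combine the clause neuron of Katz et al.\ \cite{kbd17} with a penalty for fractional inputs. Nguyen \cite{n27} gives a narrower and formally verified version. Our gadget is the sum of these known ingredients, with the penalty charged inside each clause. Clause neurons, penalties built from $|x_i|$, and rounding by signs also appear in \cite{lhpsl20}.

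For approximation, Duman Keles and Hegde \cite{kh23} give exponential lower bounds for deciding whether a target is within a given distance of the range, using deeper networks when the inputs are real. Wang et al.\ \cite{wapj20} reduce $\SAT$ directly to additive approximation of the range of a network. Bournez et al.\ \cite{bccw26} obtain an additive gap for narrow networks from H{\aa}stad's theorem. An additive gap alone can be enlarged by scaling the output. The theorem of \cite{lhpsl20} asks for more: a constant gap together with a constant Lipschitz bound, and hardness for input error.

\subsection{Approximating Witnesses}

Kumar and Sivakumar \cite{ks99} and Feige, Langberg and Nissim \cite{fln00} showed that it is hard to find a string close to an $\NP$ witness in Hamming distance. Sheldon and Young \cite[Section 4]{sy13} gave elementary proofs by padding, starting from the fact that it is hard to find a correct value for even one variable. Our treatment of input error is their argument in Euclidean form. What we add is the observation that averaging the padded coordinates also gives the Lipschitz bound while preserving the output gap. One network then proves every part of the theorem.

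\section{Hardness of neural network inversion}\label{sec:theory}

\subsection{Preliminaries}

A $\CNF$ formula has variables $X_1,\dots,X_n$ and $m$ clauses of three literals each. A clause may repeat a literal, and we assume that every variable occurs. Deciding satisfiability is the $\NP$-complete problem $\SAT$.

We identify true with $+1$ and false with $-1$. At a point $y\in[-1,1]^n$, the literal $X_i$ has value $y_i$ and its negation has value $-y_i$. For a clause $C$, let $y_C\in[-1,1]^3$ list the values of its literals. Let $\sgn(y)$ be the assignment given by the signs of $y$, with $\sgn(0)=1$. If $\sgn(y)$ violates $C$, then $y_C$ has no positive entry.

The next two statements are used only for the exponential bounds.

\begin{hypothesis}[$\ETH$ \cite{ipz01}]
For some $\delta>0$, no algorithm decides $\SAT$ on $n$ variables in time $O(2^{\delta n})$.
\end{hypothesis}

\begin{theorem}[\cite{ipz01}]\label{thm:sparse}
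Under $\ETH$, no algorithm decides $\SAT$ in time $2^{o(n+m)}$.
\end{theorem}

\subsection{Our results}

We use the two notions of approximation from \cite{lhpsl20}.

\begin{definition}[Solution approximation]
A point $x'\in[-1,1]^d$ is an $\epsilon$-approximate solution if $\|x'-x\|_2\le\epsilon\sqrt d$ for some solution $x$ of Eq.~\eqref{eq:inv}.
\end{definition}

\begin{definition}[Function value approximation]
A point $x'\in[-1,1]^d$ is $\epsilon$-approximate in value if $\|h(x')-z\|_2\le\epsilon\sqrt{m_2}$.
\end{definition}

We call $x'$ an \emph{$\epsilon$-approximation} if it meets at least one of the two definitions. A lower bound for finding such a point is thus a lower bound for each notion.

\begin{theorem}[Formal statement of Theorem~\ref{thm:informal}]\label{thm:main}
Fix $0<\epsilon<1$. Unless $\PP=\NP$, no polynomial time algorithm finds an $\epsilon$-approximation for every solvable instance of Eq.~\eqref{eq:inv}. This holds even for networks with $\|W_2\|\,\|W_1\|\le1$, which are $1$-Lipschitz. Unless $\RP=\NP$, it also holds for randomized algorithms with success probability $2/3$.
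\end{theorem}

For any $B>1$, the choices $\epsilon=1/(60B)$ and $\epsilon=1/B^2$ give the two parts of \cite[Theorem B.10]{lhpsl20}. The proof uses one gadget of four neurons:
\begin{equation}\label{eq:gadget}
g(u):=1+\sigma\Big(\frac{1+u_1+u_2+u_3}{2}\Big)-\sigma(u_1)-\sigma(u_2)-\sigma(u_3).
\end{equation}

\begin{lemma}\label{lem:gadget}
Let $u\in[-1,1]^3$.
\begin{itemize}
\item[(a)] If $u$ has no positive entry, then $g(u)\ge1$.
\item[(b)] We have $g(u)\ge0$, with equality exactly when $u\in\{-1,1\}^3$ and some entry is $1$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), the three subtracted terms vanish. For (b), put $s=(1+u_1+u_2+u_3)/2$. Substituting $\sigma(s)=s+\sigma(-s)$ and $\sigma(u_k)=(u_k+|u_k|)/2$ gives
\[
g(u)=\sigma(-s)+\sum_{k=1}^3\frac{1-|u_k|}{2}.
\]
Every term is nonnegative. All of them vanish exactly when $u\in\{-1,1\}^3$ and $u_1+u_2+u_3\ge-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
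From a $\CNF$ formula $\phi$ we build, in polynomial time, an instance $(h,z)$ with three properties:
\begin{itemize}
\item Completeness. If $\phi$ is satisfiable, then Eq.~\eqref{eq:inv} has a solution.
\item Soundness. Any $\epsilon$-approximation reveals the value of $X_1$ in some satisfying assignment.
\item Lipschitz continuity. $\|W_2\|\,\|W_1\|\le1$.
\end{itemize}

Fix a positive integer $t$ with $t/(t+1)>\epsilon^2$, and let $K=36m^2$. The input coordinates form disjoint blocks $I_1,\dots,I_n$, where $|I_1|=tnK$ and every other block has size $K$. Then $d\le(t+1)nK$, so $|I_1|>\epsilon^2d$. Let $y_i(x)$ be the average of $x$ over $I_i$. This linear form has Euclidean norm $1/\sqrt{|I_i|}$ and maps the cube into $[-1,1]$. Define
\[
h(x):=\sum_{C\in\phi}\big(g(y(x)_C)-1\big),\qquad z:=-m,\qquad\text{so that}\qquad h(x)-z=\sum_{C\in\phi}g(y(x)_C).
\]
By Eq.~\eqref{eq:gadget}, $h$ is a two-layer network with $m_1=4m$ and $m_2=1$.

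For completeness, fill each block with the value of its variable in a satisfying assignment. Lemma~\ref{lem:gadget}(b) gives $h(x)=z$.

For soundness, we show that $\sgn(y_1(x'))$ is the required value. Suppose first that $x'$ is $\epsilon$-approximate in value. The terms $g(y(x')_C)$ are nonnegative and sum to at most $\epsilon<1$. By Lemma~\ref{lem:gadget}(a), the assignment $\sgn(y(x'))$ violates no clause. Suppose instead that $\|x'-x\|_2\le\epsilon\sqrt d$ for a solution $x$. All terms $g(y(x)_C)$ vanish, so by Lemma~\ref{lem:gadget}(b) the vector $y(x)$ lies in $\{-1,1\}^n$ and satisfies $\phi$. Moreover,
\[
|y_1(x')-y_1(x)|\le\frac{\epsilon\sqrt d}{\sqrt{|I_1|}}<1,
\]
where the first step is Cauchy--Schwarz and the second uses $|I_1|>\epsilon^2d$. Hence $\sgn(y_1(x'))=y_1(x)$.

For Lipschitz continuity, $W_2$ is a row of $4m$ entries $\pm1$, and each of the $4m$ rows of $W_1$ has norm at most $3/(2\sqrt K)$. Bounding the spectral norm by the Frobenius norm gives
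\begin{equation}\label{eq:lip}
\|W_2\|\,\|W_1\|\le\sqrt{4m}\cdot\sqrt{4m}\cdot\frac{3}{2\sqrt K}=\frac{6m}{\sqrt K},
\end{equation}
which equals $1$ by our choice of $K$.

Now suppose that a polynomial time algorithm finds $\epsilon$-approximations, and let $\phi$ be satisfiable. One call gives a literal $\ell\in\{X_1,\neg X_1\}$ for which $\phi\wedge(\ell\vee\ell\vee\ell)$ is satisfiable. Append this clause, and repeat with $X_2,\dots,X_n$ in turn in the role of $X_1$. The formula stays satisfiable and has at most $m+n$ clauses. At the end, the $n$ chosen literals form a satisfying assignment. To decide an arbitrary formula, run this procedure within its polynomial time bound and accept only if it produces a satisfying assignment. Thus $\PP=\NP$.

If the algorithm is randomized, take the majority of $O(\log n)$ calls in each round. When both values of the variable keep the formula satisfiable, either will do. Otherwise the majority is correct with probability at least $1-1/(3n)$. Unsatisfiable formulas are never accepted, so $\RP=\NP$.
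\end{proof}

The same reduction gives the exponential bound. Since $d\le N$, it implies \cite[Corollary B.12]{lhpsl20}, which excludes time $2^{o(d^{1-o(1)})}$ for some constant $\epsilon>0$.

\begin{corollary}[Formal statement of Corollary~\ref{cor:informal}]\label{cor:eth}
Fix $0<\epsilon<1$. Under $\ETH$, no algorithm finds an $\epsilon$-approximation for every solvable instance in time $2^{o(N)}\poly(L)$, where $L$ is the bit length of the instance. For solution approximation, this holds even for $1$-Lipschitz networks.
\end{corollary}

\begin{proof}
Completeness and soundness hold for every positive integer $K$, so take $K=1$. Each of the $n$ calls then has $N\le(t+1)n+4(m+n)+1$ and $L=\poly(n+m)$. The algorithm would decide $\SAT$ in time $2^{o(n+m)}$, contrary to Theorem~\ref{thm:sparse}. For the last claim, divide $W_2$ and $z$ by six times the current number of clauses. The solutions do not change, and the network becomes $1$-Lipschitz by Eq.~\eqref{eq:lip}.
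\end{proof}

\subsection{Networks with layers of comparable width}\label{sec:balanced}

The results above do not depend on this subsection. Here we recover the extra features discussed in Section~\ref{sec:discussion}, starting from a gap problem as \cite{lhpsl20} do. We use Dinur's quasi-linear PCP theorem, combined with the linear-size reduction to bounded occurrences of Papadimitriou and Yannakakis.

\begin{theorem}[\cite{d07,py91}]\label{thm:gap}
There are constants $\gamma,B,c>0$ and a polynomial time reduction with the following properties. It maps a $\CNF$ formula $\psi$ with $s$ clauses to a $\CNF$ formula $\phi$ with $O(s\log^c s)$ clauses, in which each variable occurs at most $B$ times. If $\psi$ is satisfiable, so is $\phi$. Otherwise every assignment violates at least a $\gamma$ fraction of the clauses of $\phi$.
\end{theorem}

\begin{proposition}
Consider $\sqrt{3B}$-Lipschitz networks with $m_1,m_2=\Theta(d)$. Function value approximation with $\epsilon<\sqrt\gamma$ and solution approximation with $\epsilon<\frac13\sqrt{\gamma/B}$ are both $\NP$-hard, by a reduction that makes one call. Under $\ETH$, neither is possible in time $2^{o(d/\log^c d)}\poly(L)$.
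\end{proposition}

\begin{proof}
Let $\phi$ come from Theorem~\ref{thm:gap}, with $n$ variables and $m$ clauses, so that $n\le3m\le Bn$. Give each clause its own output:
\[
h(x):=\big(g(x_C)-1\big)_{C\in\phi},\qquad z:=(-1,\dots,-1).
\]
Then $d=n$, $m_1=4m$ and $m_2=m$. By Lemma~\ref{lem:gadget}(b), every satisfying assignment is a solution. In each argument, $g$ has slopes in $[-1,1/2]$, so
\[
\|h(x)-h(x')\|_2^2\le\sum_C\|x_C-x'_C\|_1^2\le3\sum_C\|x_C-x'_C\|_2^2\le3B\|x-x'\|_2^2 .
\]
By Lemma~\ref{lem:gadget}(a), the number of clauses violated by $\sgn(x')$ is at most $\|h(x')-z\|_2^2$. This is at most $\epsilon^2m$ if $x'$ is $\epsilon$-approximate in value, and at most $3B\epsilon^2n\le9B\epsilon^2m$ if $x'$ is an $\epsilon$-approximate solution. In both cases it is below $\gamma m$. So we decide $\psi$ by making one call and counting the clauses that $\sgn(x')$ violates. Since $d=O(s\log^c s)$, the last claim follows from Theorem~\ref{thm:sparse}.
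\end{proof}

\end{document}
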